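# The Computational Price of an Unknown Convolutional Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional sparse dictionary learning (CSDL) denoises a signal of length $N$ by writing it as a sparse combination of shifts of $K$ unknown filters of length $n$. For long signals, not knowing the filters has essentially no statistical cost. This paper studies its computational cost, with no incoherence assumption on the filters and no random model for their activations. Let $N=n^q$ for a non-integer $q>2$, and let $\rho$ be the density of activations. We give a polynomial-time estimator that attains the usual $\ell_1$ rate with its logarithmic factor replaced by
$$\Gamma=(K/\rho)^{1/(2\lfloor q\rfloor)}.$$
We prove a lower bound for all estimators that are polynomials of degree up to a small power of $n$. The two bounds match up to a constant when $K/\rho$ is at most a small power of $n$ and the activations are capped at a level between $1$ and $\Gamma$ times the noise level. The upper bound allows dependent noise. The lower bound holds even for white Gaussian noise and a single filter.

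## 1 Introduction

Speech, images and many other long signals consist largely of a few short patterns that recur at irregular positions. *Convolutional sparse dictionary learning* (CSDL) tries to find the patterns and their positions from one noisy recording, and then uses them to reconstruct the clean signal.

Singh, Póczos and Ma [18] studied the reconstruction risk of CSDL without any assumption on the dictionary. Their main message is that the risk is of order $\lambda\sigma/N$, up to a logarithmic factor, whether or not the dictionary is known. Here $\lambda$ is the $\ell_1$ norm of the activations and $\sigma$ is the level of the (jointly sub-Gaussian) noise. Their estimator is the global optimum of a non-convex program, and they left open how its computability depends on the problem parameters.

The **main goal** of this paper is to find the risk that can be reached *efficiently*. The answer is a staircase in the signal length. When $N$ lies between $n^h$ and $n^{h+1}$, the logarithmic factor is replaced by $(K/\rho)^{1/(2h)}$. We show this by (a) giving a convex program that attains this factor for every dictionary, and (b) constructing signals on which no low-degree polynomial estimator improves on it by more than a constant.

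Part (b) is the main contribution. It shows that no polynomial amount of data closes the gap, even for one filter. The construction uses additive number theory to build sparse signals whose first $2h+1$ moments are exactly Gaussian. It then hides their higher moments behind a random all-pass filter.

The lower bound is unconditional, but it concerns polynomial estimators. Such bounds are standard evidence of computational hardness. We do not prove hardness for all polynomial-time algorithms.

**Paper Organization:** Sections 2 and 3 set up the problem, and Section 4 discusses earlier work. Section 5 states the results, and Section 6 interprets them and lists open questions. All proofs are in the Appendix.

## 2 Notation

**Multi-convolution:** For a code $R\in\mathbb R^{(N-n+1)\times K}$ and a dictionary $D\in\mathbb R^{n\times K}$ with columns $R_k$ and $D_k$, let $R\otimes D:=\sum_k R_k*D_k\in\mathbb R^N$. The columns $D_k$ are the *filters*. Cyclic convolution is written $\circledast$.

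**Norms and patches:** $\|\cdot\|_r$ is the entrywise $\ell_r$ norm of a vector, matrix or tensor. The $k$-th tensor power of $x$ is $x^{[k]}$. The $i$-th patch of $z\in\mathbb R^N$ is $z_{(i)}:=(z_i,\dots,z_{i+n-1})$, for $1\le i\le N-n+1$.

**Problem Domain:** Let
$$\mathcal S_\lambda:=\{(R,D):\ \|R\|_1\le\lambda,\ \max_k\|D_k\|_2\le1\},\qquad \mathcal S_{\lambda,A}:=\{(R,D)\in\mathcal S_\lambda:\ \|R\|_\infty\le A\}.$$
The first class is that of [18]. For the second, define
$$\rho:=\frac{\lambda}{AN},\qquad \Gamma_h:=\Big(\frac K\rho\Big)^{1/(2h)} .$$
Thus $\mathcal S_{\lambda,A}$ allows every code with $\rho N$ activations of size at most $A$. Throughout, $n\ge3$, $\sigma\le\lambda\le\sigma N$ and $A\ge\sigma$, so $\rho\le1$.

**Constants:** $C$ denotes absolute constants, and subscripts such as $C_h$ and $c_h$ show dependence on a parameter. Their values may change between lines.

## 3 Background: Statistical and Computational Risk

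### 3.1 The Statistical Problem

We observe $Y=X+\varepsilon\in\mathbb R^N$, where $X=R\otimes D$. The noise is *jointly sub-Gaussian with constant $\sigma$*:
$$\mathbb E e^{\langle t,\varepsilon\rangle}\le e^{\sigma^2\|t\|_2^2/2}\quad\text{for all }t\in\mathbb R^N.$$
Its coordinates may be dependent. The *risk* of an estimator $\hat X$ is $\frac1N\mathbb E\|\hat X-X\|_2^2$. The following routine model-selection bound is our benchmark.

**Proposition 1 (Exhaustive Search).** *There is an estimator whose risk on $\mathcal S_\lambda$ is at most*
$$C\,\frac{\lambda\sigma}{N}\sqrt{\log\frac{eK\sigma N}{\lambda}}+C\,\frac{\sigma^2nK}{N}.$$

The first term is the familiar rate for a known dictionary, and it dominates once $\lambda\ge\sigma nK$.

Theorem 5 of [18] has no second term, but its proof treats the fitted dictionary as independent of the noise. Some such term is needed. If $N=n$, $K=1$ and $\lambda=\sigma\sqrt n$, the signals fill a Euclidean ball and the minimax risk is of order $\sigma^2$. We do not use that theorem.

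### 3.2 Polynomial Estimators

**Definition 2 (Degree).** An estimator has *degree at most $\ell$* if each coordinate of $\hat X$ is a polynomial of degree at most $\ell$ in $Y$. The coefficients are arbitrary.

In many estimation problems, polynomials of logarithmic degree match the best known polynomial-time algorithms [16]. This correspondence is a heuristic, and it has exceptions [7]. Our lower bound allows the degree to be a power of $n$.

## 4 Related Work

Most guarantees for dictionary learning concern recovery of the dictionary or the code. They assume incoherent atoms, random activations, or both. See [1, 3] for independent samples and [14, 15] for convolutional models. Worst-case dictionary learning is NP-hard as an optimization problem [19]. This does not imply that denoising is hard, since a denoiser need not output a dictionary. Bhaskara and Tai [4] drop incoherence and randomness, at the cost of polynomial increases in sparsity and dictionary size.

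The closest earlier work is that of Hazan and Ma [11]. They use a sum-of-squares relaxation to compress independent samples that are sparse in an arbitrary dictionary with $r$ atoms in $\mathbb R^d$. Their code length loses a factor $r^{1/p}$, given $d^{O(p)}$ samples. Our estimator follows their idea of trading data for a higher-order relaxation. The results differ in three ways.

1. We bound denoising risk for one sequence with dependent noise.
2. We analyze overlapping patches directly. This locates the length at which each order becomes usable, namely $n^h$ up to logarithms.
3. We prove a matching lower bound, for both the size of the loss and the length at which it drops.

Several other ideas are borrowed. Semidefinite certificates for $2\to p$ norms come from [2], and their transfer to sub-Gaussian noise by Talagrand's theorem comes from [9]. Estimators that require the residual to pass tests that noise would pass go back to Nemirovski; see [13].

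Hiding a moment-matching distribution by a random rotation is due to Diakonikolas, Kane and Stewart [10]. That device does not apply directly here, because a generic rotation destroys convolutional structure. Moreover, with white noise, the sparse signal must match the moments by itself. Our analysis uses the cumulant bound of Schramm and Wein [16]. The role of higher cumulants in blind deconvolution is classical [17].

## 5 Theoretical Results

Throughout this section, $h\ge2$ is an integer.

### 5.1 Upper Bounds

We would like the residual $Y-\hat X$ to have a small $2h$-th moment after convolution with any filter. The following norm is a tractable relaxation of that requirement.

**Definition 3 (Patch Norm).** Let $\mathcal M_h$ be the set of fully symmetric tensors of order $2h$ on $\mathbb R^n$ that, viewed as $n^h\times n^h$ matrices, are positive semidefinite with trace at most $1$. Set
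$$\nu_h(z):=\max_{\Sigma\in\mathcal M_h}\Big(\sum_i\big\langle\Sigma,z_{(i)}^{[2h]}\big\rangle\Big)^{1/(2h)} .$$

Let $\tau:=C_1\sigma\sqrt h\,N^{1/(2h)}$, with $C_1$ the absolute constant of Lemma 11. Let $\Pi$ be the Euclidean projection onto $\{z:\nu_h(z)\le\tau\}$. Our estimator is
$$\hat X_h:=Y-\Pi(Y).$$
It does not use $K$, $\lambda$ or $A$. When $n^h\le N$, the quantity $\nu_h(z)^{2h}$ is the value of a semidefinite program of size polynomial in $N$, and a maximizer gives a subgradient. The ellipsoid method therefore computes $\hat X_h$ in time polynomial in $N$ and the number of bits of precision.

Both upper bounds start from a deterministic oracle inequality.

**Lemma 4 (Oracle Bound).** *Let $Y=X+\varepsilon$ with $X\in\mathbb R^N$ arbitrary, and suppose $\nu_h(\varepsilon)\le\tau$. For every $K$ and every $(R,D)$ with filters of norm at most $1$,*
$$\|\hat X_h-X\|_2^2\le\|X-R\otimes D\|_2^2+4\tau K^{1/(2h)}\|R\|_{2h/(2h-1)} .$$

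**Theorem 5 (Upper Bound for Bounded Activations).** *If $N\ge n^h\log^{h+1}N$, then for all $(R,D)\in\mathcal S_{\lambda,A}$,*
$$\frac1N\mathbb E\|\hat X_h-X\|_2^2\le C\sqrt h\;\frac{\lambda\sigma}{N}\,\Gamma_h .$$

Setting aside very loud blocks of the signal removes the need for a cap.

**Theorem 6 (Upper Bound for Unbounded Activations).** *If $n^h\log^{h+1}N\le N\le e^n$, there is a polynomial-time estimator, depending only on $(n,\sigma,h)$, whose risk on $\mathcal S_\lambda$ is at most*
$$C\sqrt h\;\frac{\lambda\sigma}{N}\Big(\frac{n^3K\sigma N}{\lambda}\Big)^{1/(2h)} .$$

### 5.2 Lower Bounds

The next theorem shows that the factor $\Gamma_h$ persists until $N$ nearly reaches $n^{h+1}$.

**Theorem 7 (Lower Bound for Polynomial Estimators).** *Fix $h\ge2$ and $\eta\in(0,1)$, and let $\gamma:=\eta/(14(h+1))$. Suppose $n\ge n_0(h,\eta)$, $K\ge1$, $A\le\sigma\Gamma_h$, and*
$$8n\le N\le n^{-\eta}(\rho n)^{h+1}(\rho/K)^4. \tag{1}$$
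*Then there is a prior on $\mathcal S_{\lambda,A}$ such that, with independent noise $\varepsilon\sim\mathcal N(0,\sigma^2I_N)$, every estimator of degree at most $n^\gamma$ satisfies*
$$\frac1N\mathbb E\|\hat X-X\|_2^2\ge c_h\min\Big\{\sigma^2,\ \frac{\lambda\sigma}{N}\,\Gamma_h\Big\}.$$

The expectation includes the prior, and the estimator may depend on the prior. The bound reflects ignorance of the dictionary: a remark after the proof explains why polynomials denoise the same signals well once the dictionary is revealed.

### 5.3 Comparison to Exhaustive Search

**Corollary 8 (The Exact Price).** *Fix a non-integer $q>2$. Let $N=\lceil n^q\rceil$ with $n$ large, and let $h=\lfloor q\rfloor$. Suppose $K/\rho\le n^{(h+1-q)/(2h+10)}$ and $A\le\sigma\Gamma_h$. Up to constants depending only on $q$, the risk*
$$\min\Big\{\sigma^2,\ \frac{\lambda\sigma}{N}\Big(\frac K\rho\Big)^{1/(2\lfloor q\rfloor)}\Big\}$$
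*is attained on $\mathcal S_{\lambda,A}$ in polynomial time, and no estimator of degree at most $n^{c_q}$ does better. Exhaustive search has risk at most $C\frac{\lambda\sigma}N\sqrt{\log(eK/\rho)}$.*

The factor multiplying $\lambda\sigma/N$ is thus $(K/\rho)^{1/4}$ for $2<q<3$, then $(K/\rho)^{1/6}$ for $3<q<4$, and so on. On the original class of [18], we determine the exponent of the loss up to a constant.

**Corollary 9 (One Filter).** *Fix $q>2$. Let $K=1$, $N=\lceil n^q\rceil$ and $\lambda=\sigma N/\sqrt n$, with $n$ large. On $\mathcal S_\lambda$, the worst-case risk divided by $\lambda\sigma/N$ is*

- *at most $C\sqrt{\log n}$ for exhaustive search;*
- *at most $C_q\,n^{2/(q-1)}$ for a polynomial-time estimator;*
- *at least $c_q\,n^{1/(12q+34)}$ for every estimator of degree at most $n^{c_q}$.*

## 6 Discussion

The staircase has a simple explanation. A filter that fires with height $A$ at a fraction $\rho/K$ of positions contributes about $(\rho/K)A^{2h}$ to the $2h$-th moment in its own direction. This exceeds the contribution of the noise when $A\gg\sigma\Gamma_h$. A length of about $n^h$ lets an efficient algorithm control that moment in all directions at once. Theorem 7 shows that sparse signals can reveal nothing through their lower moments, and that the next even moment is of no use before length about $n^{h+1}$.

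One consequence is a threshold for the size of the activations. Suppose the power of the code, $\rho A^2=\lambda A/N$, is at most $\sigma^2$. In the setting of Corollary 8, an efficient estimator has risk far below this power when $A\gg\sigma\Gamma_h$, and no low-degree estimator does when $A\le\sigma\Gamma_h$. Exhaustive search needs only $A\gg\sigma\sqrt{\log(eK/\rho)}$.

The dictionary does eventually become free. Taking $h$ of order $\log(eK/\rho)$ in Theorem 5 recovers the factor $\sqrt{\log(eK/\rho)}$. When $K/\rho$ is polynomial in $n$, this uses a signal of quasi-polynomial length.

### 6.1 Future Work

Our bounds do not match up to constants when $A\gg\sigma\Gamma_h$, when $K/\rho$ is a large power of $n$, or when $q$ is an integer. The first case includes very large activations that nearly cancel, and we do not know whether they make the problem harder.

It would also be valuable to derive the lower bound for all polynomial-time algorithms from a standard hardness assumption. The threshold $n^{h+1}$ is the conjectured one for noisy $(2h+2)$-XOR on $n$ variables, which suggests a starting point.

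## Appendix A: Lemmas

Below, $G$ is a standard Gaussian vector of the appropriate dimension. Joint cumulants are written $\kappa(\cdot)$, and $\kappa_k(W)$ is the tensor of order-$k$ joint cumulants of a random vector $W$. We first record the results that we use from the literature.

**Lemma 10 (Known Results).**

(a) *Talagrand's comparison [21, Theorems 8.5.5 and 8.6.1].* If $\nu$ is a norm with $\nu\le L\|\cdot\|_2$, then for all $u\ge0$,
$$\mathbb P\big[\nu(\varepsilon)>C\sigma(\mathbb E\nu(G)+Lu)\big]\le2e^{-u^2}.$$

(b) *Matrix sums [20].* For independent positive semidefinite $d\times d$ matrices $T_b$,
$$\mathbb E\Big\|\sum_bT_b\Big\|_{\rm op}\le2\Big\|\sum_b\mathbb ET_b\Big\|_{\rm op}+C\log(2d)\,\mathbb E\max_b\|T_b\|_{\rm op}.$$

(c) *Bose–Chowla [5].* For every prime $p$, there are $p$ integers in $[1,p^h]$ such that distinct multisets of $h$ of them have distinct sums.

(d) *Total cumulance [6].* With the sum taken over partitions $\pi$ of $\{1,\dots,k\}$,
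$$\kappa(W_1,\dots,W_k)=\sum_\pi\kappa\big(\kappa(W_i:i\in S\mid\theta):S\in\pi\big).$$

(e) *Schramm–Wein [16, Theorem 2.2], summed over coordinates.* If $X$ is bounded and independent of $G$, and $\hat X$ has degree at most $\ell$, then
$$\mathbb E\|\hat X(X+G)-X\|_2^2\ge\mathbb E\|X\|_2^2-\sum_{k=1}^{\ell+1}\frac{\|\kappa_k(X)\|_2^2}{(k-1)!}.$$

We also use the following bound. If $\Pi_V$ projects onto a fixed subspace $V$, averaging the sub-Gaussian condition over $t=\Pi_VG/(\sqrt2\sigma)$ gives
$$\mathbb E\exp\big(\|\Pi_V\varepsilon\|_2^2/(4\sigma^2)\big)\le2^{\dim V/2}. \tag{2}$$

**Lemma 11 (Patch Norm of the Noise).** *The function $\nu_h$ is a norm, and $\|z\|_\infty\le\nu_h(z)\le n^{1/(2h)}\|z\|_2$. If $N\ge n^h\log^{h+1}N$ and the absolute constant $C_1$ is large enough, then $\mathbb P[\nu_h(\varepsilon)>\tau]\le2N^{-16}$.*

*Proof.* For $\Sigma\in\mathcal M_h$, let $f_\Sigma(x):=\langle\Sigma,x^{[2h]}\rangle$. This is a sum of squares of polynomials of degree $h$, and $f_\Sigma(x)\le\|x\|_2^{2h}$. By symmetry, its second derivative in a direction $y$ is $2h(2h-1)$ times the quadratic form of $\Sigma$ at the tensor product of $x^{[h-1]}$ and $y$. So $f_\Sigma$ is convex.

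Hence $\nu_h^{2h}$ is nonnegative, even, convex and homogeneous of degree $2h$, which makes $\nu_h$ a seminorm. Since $d^{[2h]}\in\mathcal M_h$ whenever $\|d\|_2\le1$,
$$\sum_i\langle d,z_{(i)}\rangle^{2h}\le\nu_h(z)^{2h}. \tag{3}$$
Taking $d$ to be a coordinate vector gives $\nu_h(z)\ge\|z\|_\infty$. The other inequality follows from $\sum_i\|z_{(i)}\|_2^{2h}\le n\|z\|_2^{2h}$.

Next we bound $\mathbb E\nu_h(G)$. Let $v(x)=(h_\alpha(x))_{|\alpha|\le h}$ list the orthonormal Hermite polynomials on $\mathbb R^n$. There are at most $(n+1)^h\le N^2$ of them. Put $v_i:=v(G_{(i)})$ and $H:=\sum_iv_iv_i^\top$.

Every polynomial $f$ of degree at most $h$ satisfies $\sum_if(G_{(i)})^2\le\|H\|_{\rm op}\,\mathbb Ef(G_{(1)})^2$. By Wick's formula and the symmetry of $\Sigma$, we have $\mathbb Ef_\Sigma(G_{(1)})=(2h-1)!!\operatorname{tr}\Sigma$. Therefore
$$\nu_h(G)^{2h}\le(2h)^h\|H\|_{\rm op}. \tag{4}$$

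Mehler's formula [12] states that, for complex $|y|<1$,
$$\sum_\alpha y^{|\alpha|}h_\alpha(x)h_\alpha(x')=(1-y^2)^{-n/2}\exp\frac{2y\langle x,x'\rangle-y^2(\|x\|_2^2+\|x'\|_2^2)}{2(1-y^2)}.$$
Let $M(x,x'):=2+|\langle x,x'\rangle|+(n+\|x\|_2^2+\|x'\|_2^2)^{1/2}$. On the circle $|y|=1/M$, the right side has modulus at most $e^3$. Cauchy's estimate then gives
$$|\langle v(x),v(x')\rangle|\le2e^3M(x,x')^h.$$

Write $M_{ij}:=M(G_{(i)},G_{(j)})$. For $i\ne j$, the quadratic form $\langle G_{(i)},G_{(j)}\rangle$ has mean $0$ and variance $n$, even when the patches overlap. Hypercontractivity [12] bounds the $L^r$ norm of a Gaussian quadratic polynomial by $r$ times its $L^2$ norm, for $r\ge2$. So $\|M_{ij}\|_{L^r}\le Cr\sqrt n$ for $i\ne j$, and $\|M_{ii}\|_{L^r}\le Crn$. Taking $r=\log_2N\ge h$ gives
$$\mathbb E\max_{i\ne j}M_{ij}^h\le(C\sqrt n\log N)^h,\qquad\mathbb E\max_iM_{ii}^h\le(Cn\log N)^h.$$

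Split the patch indices into consecutive runs of length $n$, the last possibly shorter. Let $T_b$ be the sum of $v_iv_i^\top$ over the $b$-th run. Its operator norm is that of the Gram matrix of these $v_i$. By Gershgorin's theorem and $h\ge2$,
$$\mathbb E\max_b\|T_b\|_{\rm op}\le(Cn\log N)^h+n(C\sqrt n\log N)^h\le2(Cn\log N)^h.$$

The $T_b$ with even $b$ are independent, and so are those with odd $b$. Also $\mathbb Ev_iv_i^\top=I$. Lemma 10(b) gives
$$\mathbb E\|H\|_{\rm op}\le2N+C^hn^h\log^{h+1}N\le(2+C^h)N.$$
By (4), $\mathbb E\nu_h(G)\le C\sqrt h\,N^{1/(2h)}$. Finally, apply Lemma 10(a) with $L=n^{1/(2h)}$ and $u=4\sqrt{\log N}$, for which $Lu\le4N^{1/(2h)}$. ∎

The remaining lemmas build the prior of Theorem 7. The first two produce a sparse signal with Gaussian moments.

**Lemma 12 (Gaussian Moments from a Multilinear Polynomial).** *Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\sqrt2\cos U$, with $U$ uniform on $[0,2\pi)$. For every $h$, there are $t$ and a real multilinear polynomial $F$ such that the first $2h$ moments of $F(\zeta_1,\dots,\zeta_t)$ are those of $\mathcal N(0,1)$.*

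*Proof.* Let $E_j$ be $j!\,t^{-j/2}$ times the $j$-th elementary symmetric polynomial of $\zeta_1,\dots,\zeta_t$. By Newton's identities, $E_j$ is a fixed polynomial in the power sums $t^{-i/2}\sum_l\zeta_l^i$, for $i=1,2,\dots$. As $t\to\infty$, these converge, with all joint moments, to $g,1,0,0,\dots$, where $g\sim\mathcal N(0,1)$. So the $E_j$ converge in the same sense to the Hermite polynomials $\mathrm{He}_j(g)$.

For $y\in\mathbb R^{2h}$, let $F_y:=E_1+\sum_{j=0}^{2h-1}y_jE_j$, which is multilinear. Let $\Psi_t(y):=(\mathbb E\,\mathrm{He}_k(F_y))_{k=1}^{2h}$. This is a polynomial map of degree at most $2h$, and its coefficients converge to those of a map $\Psi_\infty$. We have $\Psi_\infty(0)=0$ and
$$\frac{\partial(\Psi_\infty)_k}{\partial y_j}(0)=k\,\mathbb E[\mathrm{He}_{k-1}(g)\mathrm{He}_j(g)]=k!\,\mathbf 1\{j=k-1\}.$$
This Jacobian is invertible. By the implicit function theorem, with the coefficients as parameters, $\Psi_t$ has a zero $y$ for large $t$. Take $F=F_y$. ∎

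**Lemma 13 (Sparse Signals with Gaussian Moments).** *There are $C_0,B\ge1$, depending only on $h$, with the following property. Let $w,K\ge1$ be integers, and let $P$ be a power of two with $P\ge C_0w$ and $KP\ge C_0w^h$. Then there are unit vectors $e_1,\dots,e_K$ and orthonormal vectors $\varphi_1,\dots,\varphi_w$ in $\mathbb R^{\mathbb Z_P}$, and a random pair $(z,r)\in\mathbb R^w\times\mathbb R^{\mathbb Z_P\times K}$ taking at most $(2w)^B$ values, such that:*

(a) *$z$ and $-z$ have the same law, $\|z\|_\infty\le B$, and the moments of $z$ of degree at most $2h$ are those of $\mathcal N(0,I_w)$;*

(b) *$\sum_kr_k\circledast e_k=\sum_jz_j\varphi_j$;*

(c) *$\|r\|_1\le B\sqrt w$ and $\|r\|_\infty\le Bw^{h+1/2}/(KP)$.*

*Proof.* Let $Q:=KP$. In Steps 1–3, assume that $Q\le3C_0w^h$. The second bound in (c) then follows from the first after enlarging $B$.

*Step 1: frequencies.* We find integers $\omega_1,\dots,\omega_w$ such that

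(i) $\sum_jk_j\omega_j\not\equiv0\pmod Q$ for every integer vector $k$ with $0<\|k\|_1\le2h$;

(ii) the $2w$ numbers $\pm\omega_j$ are distinct modulo $P$.

Apply Lemma 10(c) with a prime between $2w$ and $4w$, and keep $2w$ of the integers, say $b_j'$. Put $b_j:=(2h+1)b_j'+1$.

Suppose that $\sum_jk_jb_j=0$ with $\|k\|_1\le2h$. Reducing modulo $2h+1$ shows that $\sum_jk_j=0$. So the positive and negative parts of $k$ define two multisets of the $b'_j$ with the same size, at most $h$, and the same sum. Padding both to size $h$ shows that $k=0$. Thus, for $k$ as in (i), $|\sum_jk_jb_j|$ is an integer in $[1,V]$, where $V:=2h(2h+2)(4w)^h$.

Draw $\alpha$ uniformly from $[0,1)$, and let $\omega_j$ be the integer nearest to $Q\alpha b_j$. If (i) fails, then $\alpha v$ is within $h/Q$ of an integer for some integer $v\in[1,V]$. This has probability at most $2hV/Q$, which is at most $1/4$ for large $C_0$.

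A collision $\omega_i\equiv\pm\omega_j\pmod P$ puts $K\alpha(b_i\mp b_j)$ within $1/P$ of an integer. This has probability at most $2/P$. The expected number of collisions is therefore at most $8w^2/P\le w/4$. So some $\alpha$ satisfies (i) and has at most $w$ collisions. Delete one index from each collision, and keep $w$ of the remaining indices.

*Step 2: moments.* Take $t$ and $F$ from Lemma 12. Let $u_1,\dots,u_t$ be uniform on $\mathbb Z_Q$ and let $\chi$ be a uniform sign, all independent. Set
$$c_{lj}:=\sqrt2\cos(2\pi\omega_ju_l/Q),\qquad z_j:=\chi\,F(c_{1j},\dots,c_{tj}).$$
Expand the cosines into exponentials. By (i), each vector $(c_{lj})_j$ has the same moments of degree at most $2h$ as $(\zeta_1,\dots,\zeta_w)$.

Since $F$ is multilinear, a monomial of degree at most $2h$ in $z$ has degree at most $2h$ in each of these $t$ vectors. Its mean is therefore unchanged if all the $c_{lj}$ are replaced by independent copies of $\zeta_1$. This proves (a).

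*Step 3: sparsity.* For $u\in\mathbb Z_Q$ and $i\in\mathbb Z_P$, define
$$e_u(i):=\sqrt{\frac2{Pw}}\sum_j\cos\Big(2\pi\omega_j\Big(\frac iP+\frac uQ\Big)\Big),\qquad\varphi_j(i):=\sqrt{\frac2P}\cos\frac{2\pi\omega_ji}P .$$
By (ii), the $e_u$ are unit vectors and the $\varphi_j$ are orthonormal. Since $e_{u+K}(i)=e_u(i+1)$, every $e_u$ is a shift of one of $e_1,\dots,e_K$. Moreover,
$$\tfrac12(e_u+e_{-u})=w^{-1/2}\sum_j\cos(2\pi\omega_ju/Q)\,\varphi_j .$$
Write $F(\sqrt2\cos x_1,\dots,\sqrt2\cos x_t)=\sum_{a\in\{0,\pm1\}^t}F_a\cos\langle a,x\rangle$, with $F_a=F_{-a}$. Then
$$\sum_jz_j\varphi_j=\chi\sqrt w\sum_aF_a\,e_{a_1u_1+\dots+a_tu_t}.$$
The sum $\sum_a|F_a|$ depends only on $h$, so (b) and (c) follow. The pair $(z,r)$ takes at most $2Q^t$ values.

*Step 4: general $K$ and $P$.* Let $P'$ be the smaller of $P$ and the least power of two that is at least $C_0w^h$. Let $K':=\lceil C_0w^h/P'\rceil$. Then $K'\le K$, $P'\ge C_0w$, and $C_0w^h\le K'P'\le3C_0w^h$.

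Apply Steps 1–3 to $(K',P')$. Extend all vectors periodically to $\mathbb Z_P$ and renormalize them. Repeat each filter $\lfloor K/K'\rfloor$ times, and leave any remaining filters unused. Each shifted filter now has $\lfloor K/K'\rfloor P/P'\ge KP/(6C_0w^h)$ identical copies. Split each coefficient equally among them. ∎

The next lemma shows that one random all-pass filter hides the remaining cumulants. Let $s$ be odd and $m\ge1$. For $b\in\{1,\dots,m\}$ and $g\in\mathbb Z_s$, let $(Z_{b,j}(g))_{j\le w}$ be independent copies of $z$. Independently, draw a uniform sign $\theta_\xi=\theta_{-\xi}$ for each class $\{\pm\xi\}\subseteq\mathbb Z_s$. Define
$$d(g):=\frac1s\sum_\xi\theta_\xi e^{2\pi\mathrm i\xi g/s},\qquad W_{b,j}:=d\circledast Z_{b,j}.$$
The filter $d$ is a real unit vector, and convolution with it is an orthogonal map. So $W\in\mathbb R^{mws}$ has mean zero and identity covariance.

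**Lemma 14 (Cumulants after an All-Pass Filter).** *For every $k\ge3$,*
$$\|\kappa_k(W)\|_2^2\le s\left(\frac{2B^2k^6w\,(ms)^{1/(2h+2)}}{\sqrt s}\right)^k .$$

*Proof.* Apply the unitary Fourier transform in $g$. This preserves $\|\kappa_k\|_2$, and it gives $\hat W_{b,j}(\xi)=\theta_\xi\hat Z_{b,j}(\xi)$.

Fix indices $(b_i,j_i,\xi_i)_{i\le k}$. For $S\subseteq\{1,\dots,k\}$, independence of the copies of $z$ shows that the joint cumulant of $(\hat Z_{b_i,j_i}(\xi_i))_{i\in S}$ is
$$c_S=\mathbf 1\{b_i\text{ is constant on }S\}\;\mathbf 1\Big\{\sum_{i\in S}\xi_i=0\Big\}\;s^{1-|S|/2}\,\kappa(z_{j_i}:i\in S).$$
Let $\theta_S:=\prod_{i\in S}\theta_{\xi_i}$. By Lemma 10(d), the corresponding entry of $\kappa_k(\hat W)$ is
$$\sum_\pi\kappa(\theta_S:S\in\pi)\prod_{S\in\pi}c_S .$$
Fix a partition $\pi$ with $t$ parts, and consider the indices for which its term is nonzero.

*Every part is large.* By Lemma 13(a), the only possibly nonzero cumulants of $z$ have order $2$, or an even order of at least $2h+2$. A part of size $2$ has opposite frequencies, so $\theta_S=1$. Since $k\ge3$, there would be another part, and a joint cumulant of a constant with other variables vanishes. So every part has even size at least $2h+2$, and $t\le k/(2h+2)$.

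*Few frequency vectors contribute.* Form a bipartite multigraph with one edge for each $i$, joining the part containing $i$ to the class $\{\pm\xi_i\}$. Every class has even degree, since otherwise flipping its sign would negate $\kappa(\theta_S:S\in\pi)$. The graph is connected, since otherwise the $\theta_S$ would split into two independent groups. The parts also have even degree, so the graph has an Euler circuit.

Pair the two edges used each time the circuit passes through a class. This gives a perfect matching of $\{1,\dots,k\}$ in which matched indices satisfy $\xi_i=\pm\xi_{i'}$. The matched pairs connect all $t$ parts. There are at most $(2k)^{k/2}$ such matchings with signs.

For each one, choose $t-1$ pairs that form a spanning tree on the parts. Once the frequencies of the other pairs are fixed, the equations $\sum_{i\in S}\xi_i=0$ determine those of the tree, working inward from its leaves. So at most $(2k)^{k/2}s^{k/2-t+1}$ frequency vectors contribute.

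*Summing.* A joint cumulant of $a$ variables bounded by $B$ has size at most $(aB)^a$, by the moment–cumulant formula. So each term has size at most $t^t\,s^{t-k/2}(kB)^k$. There are $m^t$ choices for the $b_i$ and $w^k$ choices for the $j_i$. The squared norm of the contribution of $\pi$ is therefore at most
$$m^tw^k\,(2k)^{k/2}s^{k/2-t+1}\;t^{2t}s^{2t-k}(kB)^{2k}\le s\,(ms)^t\,\big(2B^2k^4w/\sqrt s\big)^k .$$
Now use $t\le k/(2h+2)$, and apply the triangle inequality over the at most $k^k$ partitions. ∎

Finally, we turn cyclic convolutions into ordinary ones while losing only constant factors.

**Lemma 15 (From Cyclic to Ordinary Convolution).** *There are real Schwartz functions $\phi,\psi$ with the following property. For $x=(x_1,\dots,x_m)\in(\mathbb R^{\mathbb Z_L})^m$ and $f\in\mathbb R^{\mathbb Z_L}$, define sequences on $\mathbb Z$ by*
$$(\iota x)(i):=\sum_{b=1}^mx_b(i\bmod L)\,\phi(i/L-4b),\qquad\tilde f(i):=f(i\bmod L)\,\psi(i/L).$$
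*Then $\|\iota x\|_2=\|x\|_2$, $\|\iota x\|_1\le C\|x\|_1$, $\|\iota x\|_\infty\le C\|x\|_\infty$, $\|\tilde f\|_2\le\|f\|_2$, and*
$$(\iota x)*\tilde f=\iota\big((x_b\circledast f)_b\big).$$

*Proof.* Use the transform $\hat u(\xi)=\int u(x)e^{-2\pi\mathrm i\xi x}dx$. Let $\phi$ be a smooth Meyer scaling function [8], dilated by $4$ and normalized. The translates $\phi(\cdot-4b)$ are then orthonormal, and $\hat\phi$ is supported in $[-\frac14,\frac14]$. Let $\hat\psi$ be smooth and even, with values in $[0,1]$, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac13,\frac13]$. Then $\phi*\psi=\phi$ and $\int\psi^2\le1$.

By Poisson summation, $\sum_{l\in\mathbb Z}u(y+l)=\int u$ whenever $u$ is Schwartz and $\hat u$ is supported in $(-1,1)$. Split each sum over $\mathbb Z$ into residue classes modulo $L$, and apply this identity to $\phi(\cdot-4b)\phi(\cdot-4b')$, to $\psi^2$, and to $\phi(\cdot-4b)\psi(i/L-\cdot)$. This gives the two $\ell_2$ claims and the convolution identity. The other two bounds follow from the decay of $\phi$. ∎

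## Appendix B: Proofs of Main Results

### B.1 Upper Bounds

**Proof of Lemma 4.** Let $\Delta:=\hat X_h-X=\varepsilon-\Pi(Y)$, so that $\nu_h(\Delta)\le2\tau$. Since $\varepsilon$ lies in the convex set onto which we project,
$$\langle\hat X_h,\Delta\rangle=\langle Y-\Pi(Y),\,\varepsilon-\Pi(Y)\rangle\le0.$$
Hence
$$\|\Delta\|_2^2\le-\langle X,\Delta\rangle\le\tfrac12\|X-R\otimes D\|_2^2+\tfrac12\|\Delta\|_2^2+|\langle R\otimes D,\Delta\rangle|.$$
We have $\langle R\otimes D,\Delta\rangle=\sum_{i,k}R_{ik}\langle D_k,\Delta_{(i)}\rangle$. By Hölder's inequality and (3), its size is at most $2\tau K^{1/(2h)}\|R\|_{2h/(2h-1)}$. Rearranging gives the claim. ∎

**Proof of Theorem 5.** On $\mathcal S_{\lambda,A}$, we have $\|R\|_{2h/(2h-1)}\le\lambda(A/\lambda)^{1/(2h)}$. So when $\nu_h(\varepsilon)\le\tau$, Lemma 4 bounds the squared error by $4C_1\sqrt h\,\sigma\lambda\Gamma_h$.

The complementary event has probability at most $2N^{-16}$, by Lemma 11. The squared error is always at most $2\|\varepsilon\|_2^2+2N\tau^2$, because $\|\Pi(Y)\|_\infty\le\tau$. By Cauchy–Schwarz, this event contributes at most $C\sigma^2\le C\sigma\lambda$ to the expectation. ∎

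**Proof of Theorem 6.** Split $\{1,\dots,N\}$ into consecutive blocks $I$ of length $n$, the last possibly shorter. Let $T:=70\sigma n$. Call a block *loud* if $\|Y_I\|_2>2T$, and *quiet* otherwise. Obtain $Y'$ from $Y$ by setting the loud blocks to zero. The estimator is $Y-\Pi(Y')$.

By Lemma 11, (2) and $N\le e^n$, with probability at least $1-3N^{-16}$ we have $\nu_h(\varepsilon)\le\tau$ and $\|\varepsilon_I\|_2^2\le\sigma T$ for all $I$. The complementary event is handled as in Theorem 5. The error $\varepsilon-\Pi(Y')$ equals that of $\hat X_h$ on the signal $X':=Y'-\varepsilon$. We apply Lemma 4 to $X'$.

Let $\lambda_I$ be the sum of $|R_{ik}|$ over shifted filters that meet $I$. Then $\|X_I\|_2\le\lambda_I$ and $\sum_I\lambda_I\le2\lambda$. Let $X''$ equal $X$ on quiet blocks with $\lambda_I\le T^2/\sigma$, and zero elsewhere. It differs from $X'$ on two kinds of blocks.

- On a loud block, $\lambda_I>T$ and $X'_I=-\varepsilon_I$, so $\|X'_I\|_2^2\le\sigma\lambda_I$.
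- On a quiet block with $\lambda_I>T^2/\sigma$, we have $\|X'_I\|_2^2\le9T^2\le9\sigma\lambda_I$.

Thus $\|X'-X''\|_2^2\le18\sigma\lambda$. Restricting shifted filters to blocks produces at most $4nK$ filters of norm at most $1$. In this dictionary, $X''$ has a code with $\ell_1$ norm at most $2\lambda$ and entries of size at most $T^2/\sigma$. Lemma 4 now gives the claim. ∎

### B.2 Lower Bounds

**Proof of Theorem 7.** By scaling, assume $\sigma=1$. Let $\delta:=\lambda/N=\rho A$, $\Gamma:=\Gamma_h$ and $\ell:=\lfloor n^\gamma\rfloor$. Note that $K/\delta=\Gamma^{2h}/A$.

*Step 1: parameters.* Let $v:=\min\{\Gamma,1/\delta\}\ge1$ and $w:=\lceil v^2\rceil\le2v^2$. Let $P$ be the least power of two that is at least $2^hC_0v/\delta$. Then $P\ge C_0w$. Since $A\le\Gamma$,
$$KP\ge2^hC_0\,v\,\Gamma^{2h}/A\ge2^hC_0v^{2h}\ge C_0w^h.$$
So Lemma 13 applies, and its code satisfies
$$\|r\|_1\le C_h\delta P,\qquad\|r\|_\infty\le C_hA. \tag{5}$$

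Let $s_0:=n^{1-\gamma}/(3P)$. We have $w\le2\Gamma^2$, $P\le C_h\Gamma/\rho$ and $\Gamma^{5(h+1)}\le(K/\rho)^4$. So (1) gives, for large $n$,
$$\frac{\big(4B^2(\ell+1)^6w\big)^{2h+2}N}{s_0^{h+1}}\le C_h\,n^{13(h+1)\gamma}\,\frac{\Gamma^{5(h+1)}N}{(\rho n)^{h+1}}\le C_hn^{-\eta/14}\le1. \tag{6}$$
In particular, $s_0\ge1$. Choose an odd $s\in[s_0,3s_0]$, and set $L:=Ps\le n^{1-\gamma}$ and $m:=\lfloor N/(8L)\rfloor$. Then
$$\frac N{16P}\le ms\le\frac N{8P}.$$
Define $Z$, $d$ and $W$ as before Lemma 14. That lemma and (6) give
$$\|\kappa_k(W)\|_2^2\le2^{-k}s\qquad\text{for }3\le k\le\ell+1. \tag{7}$$

*Step 2: the prior.* Since $P$ and $s$ are coprime, we may identify $\mathbb Z_L$ with $\mathbb Z_P\times\mathbb Z_s$. Define unit filters $f_k(i,g):=e_k(i)d(g)$. Let $(r_{b,k}(\cdot,g))_k$ be the code that Lemma 13 attaches to the copy $(Z_{b,j}(g))_j$. By Lemma 13(b),
$$x_b:=\sum_kr_{b,k}\circledast f_k\quad\text{satisfies}\quad x_b(i,g)=\sum_j\varphi_j(i)\,W_{b,j}(g).$$
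So $\iota x$ is the image of $W$ under a fixed linear isometry.

Let $\beta\in(0,\frac14]$, and put $\tilde R_k:=\beta\,\iota((r_{b,k})_b)$. By Lemma 15,
$$\sum_k\tilde R_k*\tilde f_k=\beta\,\iota x,\qquad\|\tilde f_k\|_2\le1.$$
By (5), $\|\tilde R\|_1\le C_h\beta\lambda$ and $\|\tilde R\|_\infty\le C_h\beta A$. Fix $\beta$, depending only on $h$, so that these are at most $\lambda$ and $A$.

Let $D_k$ be the restriction of $\tilde f_k$ to $n$ consecutive positions centered at $0$. Let $R_k$ be the restriction of $\tilde R_k$ to the positions $-n,\dots,N-2n$. Then $(R,D)\in\mathcal S_{\lambda,A}$ always. Its law is our prior, and $X:=R\otimes D$.

Since $4mL+3n\le N$, every discarded entry involves $\phi$ or $\psi$ only at arguments of size at least $n^\gamma/3$. These functions decay faster than any power, and by (1) all parameters are bounded by a fixed power of $n$. So the discarded $\ell_1$ mass is smaller than any power of $1/n$. By Young's inequality, for large $n$ the sequence $X$, extended by zeros, is always within $1/N$ of $\beta\iota x$ in $\ell_2(\mathbb Z)$.

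Let $X^*$ be the restriction of $\beta\iota x$ to the $N$ positions that carry $X$. Then
$$\|X-X^*\|_2\le1/N,\qquad\mathbb E\|X^*\|_2^2\ge\beta^2mws-N^{-2}.$$

*Step 3: the risk at $X^*$.* Fix an estimator $\hat X$ of degree at most $\ell$, and let $\mathcal R(x):=\mathbb E_G\|\hat X(x+G)-x\|_2^2$. The vector $X^*/\beta$ is the image of $W$ under a fixed contraction, so $\|\kappa_k(X^*)\|_2\le\beta^k\|\kappa_k(W)\|_2$. Also $\kappa_1(W)=0$ and $\|\kappa_2(W)\|_2^2=mws$. By Lemma 10(e) and (7), for large $n$,
$$\mathbb E\,\mathcal R(X^*)\ge\beta^2mws-N^{-2}-\beta^4mws-\beta^6s\ge\tfrac12\beta^2mws .$$

*Step 4: the risk at $X$.* Let $\Phi$ be a vector of polynomials of degree at most $\ell$, and let $\|\Phi\|$ be its Gaussian $L^2$ norm. The Hermite expansion gives $\|\partial_y\Phi\|\le\sqrt\ell\,\|y\|_2\|\Phi\|$. Taylor's formula then gives $\|\Phi(\cdot+y)\|\le e^{\sqrt\ell\|y\|_2}\|\Phi\|$.

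For each realization of the prior, apply this with $\Phi:=\hat X(X+\cdot)-X$ and $y:=X^*-X$. We obtain $\mathcal R(X^*)^{1/2}\le2\mathcal R(X)^{1/2}+1/N$. Therefore
$$\frac1N\mathbb E\,\mathcal R(X)\ge\frac{\beta^2mws}{32N}\ge\frac{\beta^2w}{512P}\ge c_h\,\delta v=c_h\min\{\delta\Gamma,1\}.\qquad∎$$

*Remark.* If $d$ is revealed, a linear map of $Y$ recovers $\beta Z$ plus white noise, up to the truncation error. Each copy of $z$ takes at most $(2w)^B$ values. Nearest-point decoding thus has squared error $O_h(\log2w)$ per copy, compared with order $w$ in the proof above. Polynomials are dense in $L^2$ of the law of a noisy copy. So for fixed $w$, a polynomial whose degree does not depend on $n$ does about as well.

### B.3 Comparison to Exhaustive Search

**Proof of Proposition 1.** Let $\Lambda:=\log(eK\sigma N/\lambda)$. If $\lambda\le\sigma\sqrt\Lambda$, the zero estimator suffices, since $\|X\|_2\le\lambda$. Otherwise, let $k:=\lceil\lambda/(\sigma\sqrt\Lambda)\rceil$.

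We use Maurey's argument. Sample $k$ signed shifted filters independently, with probabilities $|R_{ij}|/\lambda$, assigning any remaining probability to zero. Their sum, multiplied by $\lambda/k$, has mean squared distance at most $\lambda^2/k$ from $X$. So $\|X_0-X\|_2^2\le\lambda^2/k$ for some $X_0=R_0\otimes D$, where $R_0$ belongs to a fixed list of $M\le\binom{2NK+k}k$ codes. Note that $\log M\le Ck\Lambda$.

For each code $R'$ in the list, $\{R'\otimes D':D'\in\mathbb R^{n\times K}\}$ is a subspace of dimension at most $nK$. Let $\hat X$ be the point closest to $Y$ in the union of these subspaces. Then
$$\|\hat X-X\|_2^2\le\|X_0-X\|_2^2+2\zeta\|\hat X-X_0\|_2,$$
where $\zeta$ is the largest norm of a projection of $\varepsilon$ onto the span of $X_0$ and one of the subspaces. By (2), $\mathbb E\zeta^2\le C\sigma^2(nK+\log M)$. Hence
$$\mathbb E\|\hat X-X\|_2^2\le C\big(\lambda^2/k+\sigma^2nK+\sigma^2k\Lambda\big),$$
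which gives the claim. ∎

**Proof of Corollary 8.** For the upper bound, use $Y$ or $\hat X_h$, whichever has the smaller guarantee. Theorem 5 applies because $q>h$.

For the lower bound, $\rho^{h+1}(\rho/K)^4\ge(\rho/K)^{h+5}\ge n^{-(h+1-q)/2}$. So (1) holds with $\eta=(h+1-q)/3$, and Theorem 7 applies.

Finally, $\lambda/\sigma\ge\rho N\ge nK$, so Proposition 1 gives the last claim. ∎

**Proof of Corollary 9.** The first claim is Proposition 1. The second is Theorem 6 with $h=\lceil q\rceil-1$.

For the third, let $h:=\lceil3q\rceil+8$ and $A:=\sigma n^{1/(4h-2)}$. Then $\rho=n^{-h/(2h-1)}\ge n^{-2/3}$ and $A=\sigma\Gamma_h$. Also
$$(\rho n)^{h+1}\rho^4\ge n^{(h-7)/3}\ge n^{q+1/3},$$
so (1) holds with $\eta=1/4$. Since $\mathcal S_{\lambda,A}\subseteq\mathcal S_\lambda$ and $n^{1/(12q+34)}\le\Gamma_h\le\sqrt n$, Theorem 7 completes the proof. ∎
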